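\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Lower Restricted Isometry Property of Self Khatri-Rao
Products with General Column Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which column distributions the self Khatri-Rao (KR) product
of a random $n\times N$ matrix allows robust recovery at nearly quadratic
sparsity. The known guarantees rest on the Hanson-Wright inequality. We show
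that it is enough for the columns to be independent, to have norm at most
$\sqrt n$, and to fall into any given ball of radius $\eps\sqrt n$ with
probability at most $e^{-\eps n}$. For $n^2\le N\le e^{cn}$ the centered
product then has, with probability at least $1-e^{-cn}$, the lower restricted
isometry property (RIP) of order $cn^2/\log^2(eN/n^2)$ and the robust null
space property of order $cn^2/\log(eN/n^2)$. Both orders are optimal. For
normalized iid columns the condition is also necessary for either conclusion.
It covers all normalized sub-Gaussian columns, for which the two-sided RIP can
fail at order $2n$, and random words of any asymptotically good binary code.
\end{abstract}

\section{Introduction}
Covariance matching asks for the coefficients $x\in\RR^N$ in a noisy
observation of $\sum_i x_ia_ia_i^\T$, where $a_1,\dots,a_N\in\RR^n$ are the
known columns of a random matrix $A$. Activity detection in massive MIMO is a
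typical instance \cite{FHJC}. For sparse $x$ this is compressed sensing with
the self KR product $A\odot A$, whose columns are
$\operatorname{vec}(a_ia_i^\T)$.

Recovery guarantees for a linear map $\Phi$ are usually derived from the RIP of
order $s$, which requires
\begin{equation}\label{eq:rip}
(1-\delta)\|x\|_2^2\le\|\Phi x\|^2\le(1+\delta)\|x\|_2^2
\end{equation}
for some $\delta<1$ and all $s$-sparse $x$. We call the left inequality, with a
constant $\delta<1$, the lower RIP. After earlier work of Khanna and Murthy
\cite{KM}, Fengler and Jung \cite{FJ} proved \eqref{eq:rip} for the centered
self KR product with $s\asymp n^2/\log^2(eN/n^2)$. A complex version appears in
\cite{FHJC}. The proof deduces from the Hanson-Wright inequality that
$a_ia_i^\T-I_n$ is sub-exponential and then applies a theorem of Adamczak,
Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}. It works for iid sub-Gaussian
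entries, and for normalized isotropic columns with the convex concentration
property. The closing remark of \cite{FJ} points out that these two classes
need separate treatment. One is led to ask \emph{exactly which column
distributions make the self KR product a good measurement matrix}.

We answer this question. The upper half of \eqref{eq:rip} turns out to be
equivalent to the sub-exponential bound used in \cite{FJ}. The lower half and
the recovery guarantees need no concentration: they hold if and only if two
independent columns are exponentially unlikely to be almost parallel.

To be precise, write $M^\circ=M-\frac{\operatorname{tr}M}{n}I_n$ and put
\begin{equation}\label{eq:phi}
u_i=\frac{a_i}{\sqrt n},\qquad X_i=(u_iu_i^\T)^\circ,\qquad
\Phi x=\sum_{i=1}^Nx_iX_i,\qquad L=\log\frac{eN}{n^2}.
\end{equation}
If $\|a_i\|_2^2=n$, then $nX_i=a_ia_i^\T-I_n$, so $\Phi$ is the normalized
centered KR product of \cite{FJ} up to a factor $1+O(1/n)$. Since
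$M\mapsto M^\circ$ is an orthogonal projection, lower bounds for $\Phi$ also
hold for $(A\odot A)/n$ and for every centering by multiples of $I_n$.

\begin{definition}[Spread Vector]
Let $0<\eps\le1/2$. A random vector $a\in\RR^n$ is \emph{$\eps$-spread} if
$\|a\|_2\le\sqrt n$ almost surely and
\[
\PP(\|a-v\|_2\le\eps\sqrt n)\le e^{-\eps n}\qquad\text{for all }v\in\RR^n.
\]
\end{definition}

Let $x_1^*\ge x_2^*\ge\dots$ be the ordered moduli of the entries of $x$. For
independent $\eps$-spread columns and $n^2\le N\le e^{cn}$ we prove that, with
probability at least $1-e^{-cn}$, all $x\in\RR^N$ satisfy
\begin{align}
\sum_{i\le s}x_i^*&\le\rho\|x\|_1+C\sqrt s\,\|\Phi x\|_F
\qquad\text{for all }s\le cn^2/L,\label{eq:nsp}\\
\|x\|_2&\le C\|\Phi x\|_F+C\frac Ln\|x\|_1.\label{eq:re}
\end{align}
Here $\rho\in(0,1)$ is arbitrary and $c,C$ depend only on $\eps$ and $\rho$
(Theorems \ref{thm:nsp} and \ref{thm:re}). For $\rho<1/2$, \eqref{eq:nsp} is
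the robust null space property. It implies that $\ell_1$-minimization at noise
level $\nu$ has $\ell_1$-error $O(\sum_{i>s}x_i^*+\sqrt s\,\nu)$
\cite[Sec.~4.3]{FR}, and its order exceeds that of \cite{FJ} by the factor $L$.
Inequality \eqref{eq:re} gives the lower RIP, and $\ell_2$-error
$O(s^{-1/2}\sum_{i>s}x_i^*+\nu)$, for $s\lesssim n^2/L^2$. The converse
statements are in Theorem~\ref{thm:char}.

Recovery without an upper RIP bound is well understood for matrices with
independent \emph{rows} \cite{LM,DLR,Ol}, but the rows of a self KR product are
strongly dependent. In smoothed analysis, inverse polynomial lower bounds are
known for the singular values of KR products of Gaussian perturbations
\cite{BCMV,BCPV}. Our bounds lose only constants, allow exponentially many
columns, and assume no independence within a column. The following examples
show their scope.

\begin{example}[Sub-Gaussian Columns]
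Let $\|a\|_2=\sqrt n$ and $\|\langle a,w\rangle\|_{\psi_2}\le B$ for all unit
vectors $w$. If $\|a-v\|_2\le\sqrt n/2$, then $v\ne0$ and
$\langle a,v/\|v\|_2\rangle\ge\sqrt n/2$. This has probability at most
$2e^{-n/(4B^2)}$, so $a$ is $\eps(B)$-spread for large $n$. Columns with
standardized iid sub-Gaussian entries are covered in the same way, after
conditioning on $\sqrt n/2\le\|a\|_2\le2\sqrt n$ and dividing by $2$. This
event fails with exponentially small probability.
\end{example}

\begin{example}[Two Subspaces]\label{ex:two}
For even $n$, pick one of two complementary coordinate subspaces of dimension
$n/2$ by a fair coin, and draw $a$ uniformly from its sphere of radius
$\sqrt n$. Then $a$ is isotropic and sub-Gaussian, hence spread. The matrix
$Y=\operatorname{diag}(I_{n/2},-I_{n/2})/\sqrt n$ has $\|Y\|_F=1$ and
$|\langle X_i,Y\rangle|=1/\sqrt n$. A suitable vector with $s$ entries $\pm1$
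therefore has $\|\Phi x\|_F^2\ge(s/n)\|x\|_2^2$. So \eqref{eq:rip} fails at
$s=2n$, while \eqref{eq:nsp} and \eqref{eq:re} hold.
\end{example}

\begin{example}[Codewords]
Let $a$ be uniform on a code in $\{\pm1\}^n$ with at least $e^{\eps n}$ words
and minimum Hamming distance greater than $\eps^2n$. A ball of radius
$\eps\sqrt n$ contains at most one word, so $a$ is $\eps$-spread. Nothing else
is required of the code. For instance, all words may agree on $99\%$ of the
coordinates.
\end{example}

\section{Lower RIP for Centered KR Products}
Let $\HH$ be the space of traceless symmetric $n\times n$ matrices with the
Frobenius inner product. Its dimension lies between $n^2/2$ and $n^2$, and
$X_i\in\HH$ with $\|X_i\|_F\le1$. The operator norm is denoted by $\|\cdot\|$.
We write $x_I$ for $x$ with the entries outside $I$ set to zero, put $x_i^*=0$
for $i>N$, and let
\[
\sigma_k(x)=\Big(\sum_{i>k}(x_i^*)^2\Big)^{1/2}
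\]
be the Euclidean distance from $x$ to the $k$-sparse vectors. In Subsections
A--C the columns $a_i$ are independent and $\eps$-spread, but need not be
identically distributed. We assume $n\ge2$ throughout. The condition
$n^2\le N\le e^{cn}$ with $c$ small then allows us to take $n$ as large as
needed. Volumetric bounds for nets, Gaussian isoperimetry, norms of Gaussian
matrices, and the Sudakov, Hanson-Wright and Johnson-Lindenstrauss inequalities
are used in their textbook forms \cite{Ver}.

\subsection{Small Ball Estimates for Independent Spread Columns}
We first control the part of $x$ beyond its largest $O(n)$ entries. This takes
two steps:
\begin{enumerate}
\item A combination of $k\lesssim n$ of the $X_i$, with coefficients of modulus
at least one, lies in a given ball of radius $c\sqrt k$ with probability at
most $e^{-ckn}$.
\item For $k\asymp n$ this exponent is proportional to $\dim\HH$. It is then
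preserved under independent sums, and the squared radii add up.
\end{enumerate}
We fix the constants
\[
\beta=\frac{\eps}{4\log(5/\eps)}<\frac13,\qquad
c_0=\frac14\Big(\frac\eps4\Big)^{16},\qquad c_1=\frac\eps{32}.
\]

\begin{theorem}\label{thm:block}
Let $n\ge1/c_1$ and $J\subset S\subset[N]$ with $|J|=k\ge1$ and
$|S|\le\beta n$. Condition on $(u_i)_{i\notin J}$ and fix $M\in\HH$. With
probability at least $1-e^{-c_1kn}$, every $z$ supported in $S$ satisfies
\[
\|\Phi z-M\|_F\ge c_0\sqrt k\,\min_{j\in J}|z_j|.
\]
\end{theorem}
\begin{proof}
Let $r=|S|$. The symmetric matrices of the form $R+\lambda I_n$ with
$\operatorname{rank}R\le r$ are those with an eigenvalue of multiplicity at
least $n-r$. They form a closed set which contains $\Phi z$. If
$R+\lambda I_n$ is a point of this set nearest to $M$, then
\begin{equation}\label{eq:nearest}
\|\Phi z-R-\lambda I_n\|_F\le2\|\Phi z-M\|_F.
\end{equation}
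Let $V$ be spanned by the range of $R$ and the $u_i$ with $i\in S\setminus J$.
This space does not depend on $z$, and $\dim V\le2r-k$. Let $Q$ be the
orthogonal projection onto $V^\perp$, and let $U$ have the columns $Qu_j$,
$j\in J$.

The unit ball of a subspace of dimension at most $2\beta n$ has an
$\eps/2$-net of size at most $(5/\eps)^{2\beta n}=e^{\eps n/2}$. Hence $u_j$ is
within $\eps/2$ of a fixed such subspace with probability at most
$e^{-\eps n/2}$. Expose the $u_j$, $j\in J$, one at a time. Call $j$ bad if
$u_j$ is within $\eps/2$ of the span of $V$ and the earlier vectors. More than
$k/8$ indices are bad with probability at most
$2^ke^{-\eps nk/16}\le e^{-c_1kn}$. Assume that this does not happen.

Delete the bad columns from $U$. The remaining matrix has Gram determinant at
least $(\eps/2)^{2k}$, and its squared singular values sum to at most $k$.
Suppose that $h$ of its singular values are below $\tau=(\eps/4)^8$. Using
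$t\le e^t$ for the squares of the others, we get
$(\eps/2)^{2k}\le\tau^{2h}e^k\le\tau^{2h}4^k$, so $h\le k/8$. Thus $U$ has at
least $3k/4$ singular values that are at least $\tau$. Let $F$ and $E=U^\T F$
be the spans of the corresponding left and right singular vectors.

Put $D=\operatorname{diag}(z_j)_{j\in J}$ and $d=\min_{j\in J}|z_j|$, and assume
$d>0$. The space $\{w\in F:DU^\T w\in E\}$ has dimension at least $k/2$, and on
it $\|UDU^\T w\|_2\ge\tau^2d\|w\|_2$. So $UDU^\T$ has at least $k/2$
eigenvalues $\mu$ with $|\mu|\ge\tau^2d$. As an operator on $V^\perp$ it also
has at least $n-2r\ge k$ zero eigenvalues. Now
\[
Q(\Phi z-R-\lambda I_n)Q=UDU^\T-\lambda'Q
\]
for some $\lambda'\in\RR$. Pair each large eigenvalue with a zero eigenvalue
and use $(\mu-\lambda')^2+\lambda'^2\ge\mu^2/2$. This shows that the last
matrix has Frobenius norm at least $\tau^2d\sqrt k/2$. The claim follows from
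\eqref{eq:nearest}.
\end{proof}

For the second step we use the R\'enyi entropy power
$\mathsf N_q(Z)=(\int f^q)^{-2/(m(q-1))}$ of a random vector $Z\in\RR^m$ with
density $f$.

\begin{theorem}[Theorem I.1 in \cite{BC1}]\label{thm:epi}
For $q>1$ and finitely many independent random vectors $Z_b\in\RR^m$ with
densities,
\[
\mathsf N_q\Big(\sum_bZ_b\Big)\ge\frac1e\,q^{1/(q-1)}\sum_b\mathsf N_q(Z_b).
\]
\end{theorem}

Inequalities of Kolmogorov-Rogozin type follow from such bounds by adding
uniform noise. This idea is due to Bobkov and Chistyakov \cite{BC2}, and a
multivariate version is in \cite{MTW}. We take $q$ close to $1$, because a loss
of $C^m$ would make the estimate useless here.

\begin{corollary}\label{cor:rog}
Let $0<\alpha\le1$. Let finitely many independent $Z_b\in\RR^m$ satisfy
$\sup_v\PP(\|Z_b-v\|_2<r_b)\le e^{-\alpha m}$ with $r_b>0$, and put
$r^2=\sum_br_b^2$. Then
\[
\sup_v\PP\Big(\Big\|\sum_bZ_b-v\Big\|_2\le\frac{\alpha r}4\Big)
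\le\frac5\alpha e^{-\alpha^2m/8}.
\]
\end{corollary}
\begin{proof}
Let $q=1+\alpha$, so that $e^{-1}q^{1/(q-1)}\ge e^{-\alpha/2}$. Let $\omega$ be
the volume of the unit ball. Take $U_b$ uniform on the centered ball of radius
$r_b$, independent of everything else. The density of $Z_b+U_b$ is at most
$e^{-\alpha m}/(\omega r_b^m)$, so
$\mathsf N_q(Z_b+U_b)\ge e^{2\alpha}\omega^{2/m}r_b^2$. By
Theorem~\ref{thm:epi}, the sum $Y=\sum_b(Z_b+U_b)$ has
$\mathsf N_q(Y)\ge e^{3\alpha/2}\omega^{2/m}r^2$. For the ball $B$ with center
$v$ and radius $(1+\alpha/2)r$, H\"older's inequality gives
\[
\PP(Y\in B)\le\big(\operatorname{vol}(B)\,\mathsf N_q(Y)^{-m/2}\big)^{\alpha/q}
\le e^{-\alpha^2m/8}.
\]
Since $\EE\|\sum_bU_b\|_2\le r$, the event $\|\sum_bU_b\|_2\le(1+\alpha/4)r$
has probability at least $\alpha/5$. It is independent of the event in the
claim, and the two together imply $Y\in B$.
\end{proof}

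The usual net argument needs an upper RIP bound, which is not available by
Example~\ref{ex:two}. We use Maurey's empirical method \cite{Pis} instead, as
was done for independent rows in \cite{LM,Ol}.

\begin{theorem}\label{thm:tail}
Let $0<\beta'\le\beta$ and $k=\lfloor\beta'n\rfloor$. There are $c,C>0$,
depending only on $\eps$ and $\beta'$, such that for $n^2\le N\le e^{cn}$, with
probability at least $1-e^{-cn^2}$,
\[
\sigma_k(x)\le C\|\Phi x\|_F+C\frac{\sqrt L}n\|x\|_1
\qquad\text{for all }x\in\RR^N.
\]
\end{theorem}
\begin{proof}
Fix $z$ with $\sigma_k(z)>0$. Order the indices by decreasing $|z_i|$ and cut
them into consecutive blocks $B_1,B_2,\dots$ of length $k$, the last one
possibly shorter. For each full block put
\[
r_b=c_0\sqrt k\min_{j\in B_b}|z_j|\ge c_0\|z_{B_{b+1}}\|_2,
\]
so that $\sum_br_b^2\ge c_0^2\sigma_k(z)^2$. By Theorem~\ref{thm:block} with
$S=J=B_b$, the vectors $\Phi z_{B_b}\in\HH$ with $r_b>0$ satisfy the hypothesis
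of Corollary~\ref{cor:rog} with $\alpha=c_1\beta'/2$. Conditioning on the other
blocks, we find $C_1,c_2>0$, depending only on $\eps$ and $\beta'$, with
\begin{equation}\label{eq:fixed}
\PP\big(\sigma_k(z)>C_1\|\Phi z\|_F\big)\le e^{-2c_2n^2}.
\end{equation}
This is trivially true also when $\sigma_k(z)=0$.

Let $p=\lfloor\eta n^2/L\rfloor$ with a small constant $\eta>0$. We have
$p\ge1$ for small $c$. Let $\mathcal Z$ be the set of averages of $p$ signed
coordinate vectors, repetitions allowed. Then
\[
\log|\mathcal Z|\le p\log(3eN/p)\le\eta\big(2+\log(6/\eta)\big)n^2\le c_2n^2
\]
for small $\eta$. So with probability at least $1-e^{-c_2n^2}$ we have
$\sigma_k(z)\le C_1\|\Phi z\|_F$ for all $z\in\mathcal Z$. Fix such a $\Phi$
and let $\|x\|_1=1$. Let $z$ be the average of $p$ independent vectors, each
equal to $\operatorname{sign}(x_i)e_i$ with probability $|x_i|$. Since
$\|X_i\|_F\le1$,
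\[
\EE\big(\|z-x\|_2^2+\|\Phi(z-x)\|_F^2\big)\le2/p.
\]
Choose $z\in\mathcal Z$ for which this sum is at most $2/p$. As $\sigma_k$ is
$1$-Lipschitz, $\sigma_k(x)\le C_1\|\Phi x\|_F+(C_1+1)\sqrt{2/p}$.
\end{proof}

\subsection{The Null Space Property}
It remains to control the largest $O(n)$ entries. Treating their dyadic scales
separately would lose a factor $\log n$. The majorizing measure theorem lets us
treat all scales together.

\begin{theorem}[Talagrand \cite{Tal}]\label{thm:mm}
Let $T$ be a nonempty bounded subset of a Euclidean space with standard
Gaussian vector $g$. There are sets $T_l\subset T$, $l\ge0$, with
$|T_l|\le2^{2^l}$ and
\[
\sup_{t\in T}\sum_{l\ge0}2^{l/2}\dist(t,T_l)
\le C\,\EE\sup_{t\in T}\langle g,t\rangle,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:nsp}
Let $a_1,\dots,a_N$ be independent and $\eps$-spread, and let $\rho\in(0,1)$.
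There are $c,C>0$, depending only on $\eps$ and $\rho$, such that for
$n^2\le N\le e^{cn}$, with probability at least $1-e^{-cn}$, inequality
\eqref{eq:nsp} holds for all $x\in\RR^N$ and all integers $1\le s\le cn^2/L$.
\end{theorem}
\begin{proof}
Let $K\ge2$ be a power of two with $64/(c_0\sqrt K)\le\rho/3$. Put
$k_*=\lfloor\beta n/K\rfloor$, and let $\mathcal D$ be the set of powers of two
in $[1,k_*]$. Call $I\subset[N]$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{k\in\mathcal D}\sqrt k\,
\Big(c_0\sqrt k\,(z^k_{I^c})^*_k-\|\Phi z^k-\Phi w\|_F\Big)_+
\le C_2\sqrt{\frac{\log N}n}
\end{equation}
for every $w$ supported in $I$ with $\|w\|_1\le2$ and every choice of
$Kk$-sparse vectors $z^k$, $k\in\mathcal D$. We claim that, for a suitable
$C_2=C_2(\eps)$, each fixed $I$ is good with probability at least
$1-2e^{-c_1n/4}$.

Condition on $(u_i)_{i\in I}$. The set $T$ of the matrices $\Phi w$ in question
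is then fixed, and its Gaussian width is at most $2\sqrt{2\log(2N)}$. Let $b$
be the power of two in $(c_1n/4,c_1n/2]$. For $k\in\mathcal D$, let
$\mathcal N_k$ be the set $T_l$ of Theorem~\ref{thm:mm} with $2^l=bk$. Then
$|\mathcal N_k|\le e^{c_1kn/2}$ and
\begin{equation}\label{eq:chain}
\sum_{k\in\mathcal D}\sqrt k\,\dist(t,\mathcal N_k)
\le C_2\sqrt{\frac{\log N}n}\qquad\text{for all }t\in T.
\end{equation}
For each $k\in\mathcal D$, apply Theorem~\ref{thm:block} to all triples
$(M,S,J)$ with $M\in\mathcal N_k$, $|S|=Kk$, $J\subset S\setminus I$ and
$|J|=k$. For small $c$ there are at most
$e^{c_1kn/2}(2N)^{Kk}\le e^{3c_1kn/4}$ of them. So all the conclusions hold,
except with probability $\sum_{k\ge1}e^{-c_1kn/4}\le2e^{-c_1n/4}$. Given $z^k$,
take for $J$ the positions of the $k$ largest entries of $z^k_{I^c}$, and for
$M$ the point of $\mathcal N_k$ nearest to $\Phi w$. The bracket in
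\eqref{eq:good} is then at most $\dist(\Phi w,\mathcal N_k)$. If $z^k_{I^c}$
has fewer than $k$ nonzero entries, the term vanishes. The claim now follows
from \eqref{eq:chain}.

By Markov's inequality, with probability at least $1-8e^{-c_1n/4}$, at least
three quarters of all sets $I$ are good. Fix such a $\Phi$, let $\|x\|_1=1$,
and put $h=\min(s,k_*)$. Draw $I\subset[N]$ uniformly at random and put
\[
w=2x_I=x+(x_I-x_{I^c}).
\]
Let $z^k$ be the restriction of $x_I-x_{I^c}$ to the positions of the $Kk$
largest entries of $x$. The entries of $x_I-x_{I^c}$ carry independent random
signs, so
\[
\EE_I\|\Phi z^k-\Phi w\|_F\le\|\Phi x\|_F+\sigma_{Kk}(x).
\]
With probability $1/2$, at least $k$ of the $2k-1$ largest entries of $x$ lie
in $I^c$. Hence for each $k$, with probability at least $1/4$, the set $I$ is
good and $(z^k_{I^c})^*_k\ge x^*_{2k-1}$. Keep the terms $k\le h$ in
\eqref{eq:good}, multiply by the indicator that $I$ is good, and average. This
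gives
\begin{equation}\label{eq:avg}
\frac{c_0}4\sum_{k\in\mathcal D,\,k\le h}kx^*_{2k-1}
\le4\sqrt h\,\|\Phi x\|_F+\sum_{k\in\mathcal D}\sqrt k\,\sigma_{Kk}(x)
+C_2\sqrt c.
\end{equation}
The middle term is at most $8/\sqrt K$ by Stechkin's inequality. Indeed, with
$j,j'$ running over powers of two, we have
$\sigma_j(x)\le\sum_{j'\ge j}\sqrt{j'}x^*_{j'}$, and so
$\sum_j\sqrt j\,\sigma_j(x)\le4\sum_{j'}j'x^*_{j'}\le8$. The intervals
$[2k-1,4k-2]$ with $k\in\mathcal D$, $k\le h$, contain $2k$ integers each and
cover $\{1,\dots,h\}$. Thus \eqref{eq:avg} yields, for small $c$,
\[
\sum_{i\le h}x_i^*\le\frac{32}{c_0}\sqrt s\,\|\Phi x\|_F+\frac{2\rho}3.
\]
Finally, Theorem~\ref{thm:tail} with $\beta'=\beta/K$ gives
\[
\sum_{k_*<i\le s}x_i^*\le\sqrt s\,\sigma_{k_*}(x)
\le C\sqrt s\,\|\Phi x\|_F+C\frac{\sqrt{sL}}n.
\]
The last term is at most $\rho/3$ if $s\le cn^2/L$ with $c$ small.
\end{proof}

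\subsection{The Lower RIP}
For the $\ell_2$-bound we test $\Phi x$ against the KR product of an auxiliary
Gaussian matrix whose columns are correlated with those of $A$. All
concentration estimates will concern this Gaussian matrix only.

\begin{theorem}[Theorem 11 in \cite{Str}]\label{thm:str}
Let $\mu,\nu$ be Borel probability measures on Polish spaces, let $\mathcal R$
be a closed subset of the product, and let $\delta\ge0$. Suppose that
\[
\mu(F)\le\nu\{g:(u,g)\in\mathcal R\text{ for some }u\in F\}+\delta
\]
for all closed $F$. Then some coupling of $\mu$ and $\nu$ gives $\mathcal R$
probability at least $1-\delta$.
\end{theorem}

The next statement is a coupling form of Sudakov's inequality. A related link
between minoration and Gaussian couplings is studied in \cite{Liu}.

\begin{corollary}\label{cor:couple}
There is $\theta=\theta(\eps)\in(0,1)$ with the following property. If $a$ is
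$\eps$-spread, then $u=a/\sqrt n$ can be coupled with a standard Gaussian
vector $g\in\RR^n$ so that
$\PP(\langle u,g\rangle<\theta\sqrt n)\le e^{-\theta^2n/2}$.
\end{corollary}
\begin{proof}
Let $\mu$ be the law of $u$, and let $F$ be a closed subset of the unit ball
with $\mu(F)>e^{-\eps n/2}$. At least $e^{\eps n/2}$ balls of radius $\eps$ are
needed to cover $F$. By Sudakov's inequality,
$\EE\max_{v\in F}\langle v,g\rangle\ge2\theta\sqrt n$, where $\theta$ is a
small absolute multiple of $\eps^{3/2}$. In particular $\theta^2\le\eps$. By
Gaussian concentration the maximum is at least $\theta\sqrt n$ with probability
at least $1-\delta$, where $\delta=e^{-\theta^2n/2}$. All other closed sets
have $\mu(F)\le\delta$. Now apply Theorem~\ref{thm:str} to
$\mathcal R=\{(u,g):\langle u,g\rangle\ge\theta\sqrt n\}$.
\end{proof}

For independent standard Gaussian vectors $g_1,\dots,g_N$ and a nonempty subset
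$T$ of the unit ball of $\HH$, write
\[
Wy=\sum_jy_j(g_jg_j^\T)^\circ,\qquad\|y\|_T=\sup_{t\in T}|\langle t,Wy\rangle|.
\]

\begin{theorem}\label{thm:dev}
Let $0<\gamma\le1/2$, $N\ge5$, $\log N\le\gamma^4n$, and let $k\ge1$ be an
integer with $k\log^2N\le\gamma^2n^2$. Suppose that $\EE\|y\|_T\le w$ for each
unit vector $y$. Then, with probability at least $1-5e^{-\gamma^2n}$,
\[
\|y\|_T\le C_0(w+\gamma n)\qquad\text{for all $k$-sparse $y$ with }\|y\|_2\le1,
\]
where $C_0\ge1$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $R=\lceil\sqrt{n/\log N}\,\rceil$, so that $k<R^4$. For
$b\in\{1,R,R^2,R^3\}$ put $k_b=\min(k,Rb)$. Let $Y_b$ be the set of
$k_b$-sparse vectors with $\|y\|_2\le1$ and $\|y\|_\infty\le b^{-1/2}$. By
grouping the entries with rank in $[b,Rb)$, we write any $k$-sparse vector of
the unit ball as a sum of four vectors, one from each $Y_b$. So it suffices to
treat each $Y_b$.

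Let $G=(g_1|\cdots|g_N)$. Let $\mathcal E$ be the set of $n\times N$ matrices
whose column submatrices satisfy $\|G_J\|^2\le C(n+|J|\log N)$ for all
$J\subset[N]$. For a large absolute $C$, a union bound gives
$\PP(G\notin\mathcal E)\le e^{-n}$. Fix $y\in Y_b$ and let
$D=\operatorname{diag}(y)$. The vector $(by_j^2)_j$ is a convex combination of
indicators of sets of size at most $b$. Hence on $\mathcal E$
\[
\|GD\|^2=\Big\|\sum_jy_j^2g_jg_j^\T\Big\|\le C\Big(\frac nb+\log N\Big)
=:\Lambda^2.
\]
Since $GDG^\T-G'DG'^\T=GD(G-G')^\T+(G-G')DG'^\T$, the function
$G\mapsto\|y\|_T$ is $2\Lambda$-Lipschitz on $\mathcal E$ in the Frobenius
norm. The set $\mathcal E\cap\{\|y\|_T\le4w\}$ has probability at least $1/2$.
Gaussian isoperimetry therefore gives, for every $p>0$,
\[
\PP\big(G\in\mathcal E,\ \|y\|_T>4w+2\Lambda\sqrt{2p}\big)\le e^{-p}.
\]

The set $Y_b$ is a union of at most $N^{k_b}$ symmetric convex bodies of
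dimension at most $k_b$. Each has a $1/2$-net, in its own norm, of size at most
$5^{k_b}$. The supremum of a seminorm over such a body is at most twice its
maximum over the net. Take $p=k_b\log(5N)+\gamma^2n$. Then
$\sup_{y\in Y_b}\|y\|_T\le8w+4\Lambda\sqrt{2p}$ on $\mathcal E$, except with
probability $e^{-\gamma^2n}$. It remains to note that
\[
\Big(\frac nb+\log N\Big)p\le2nR\log N+2k\log^2N+2\gamma^2n^2\le8\gamma^2n^2.
\qedhere
\]
\end{proof}

We can now prove the second main result. As in \cite{ALPT}, the off-diagonal
terms are decoupled by a random partition of the columns. The upper RIP bound
is replaced by the following observation: if $\Phi x$ is small, then
$\Phi x_I$ is bounded for a typical set $I$.

\begin{theorem}\label{thm:re}
Let $a_1,\dots,a_N$ be independent and $\eps$-spread. There are $c,C>0$,
depending only on $\eps$, such that for $n^2\le N\le e^{cn}$, with probability
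at least $1-e^{-cn}$, inequality \eqref{eq:re} holds for all $x\in\RR^N$. In
particular, $\|\Phi x\|_F\ge\|x\|_2/(2C)$ for all $s$-sparse $x$ as long as
\[
s\le\frac{n^2}{4C^2\log^2(eN/n^2)}.
\]
\end{theorem}
\begin{proof}
Take independent pairs $(u_j,g_j)$ as in Corollary~\ref{cor:couple}. Put
$\gamma=\theta^2/(100C_0)$. We choose first $\eta\le\gamma/6$ and then $c$
sufficiently small, and set
\[
s=\lfloor\eta^2n^2/L^2\rfloor\ge1,\qquad k=\min(4s,n),\qquad
\mathcal K=\{z:\|z\|_2\le1,\ \|z\|_1\le\sqrt s\}.
\]
If $N\ge n^3$, then $\log N\le3L$ and $k\log^2N\le36\eta^2n^2$. Otherwise
$k\log^2N\le9n\log^2n$. So the numerical hypotheses of Theorem~\ref{thm:dev}
hold. We need three estimates, each of which fails with probability
exponentially small in $n$.

First, a union bound gives $\langle u_j,g_j\rangle\ge\theta\sqrt n$ and
$\|g_j\|_2^2\le4n$ for all $j$. Hence
\begin{equation}\label{eq:diag}
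g_j^\T X_jg_j\ge\theta^2n-4\ge\theta^2n/2\qquad\text{for all }j.
\end{equation}

Second, $\EE\|Wy\|_F^2\le\EE\|g_1\|_2^4\le4n^2$ for unit vectors $y$.
Theorem~\ref{thm:dev}, applied to the whole unit ball of $\HH$, gives
\begin{equation}\label{eq:W}
\|Wy\|_F\le3C_0n\qquad\text{for all $k$-sparse $y$ with }\|y\|_2\le1.
\end{equation}

Third, for $I\subset[N]$ let
\[
T_I=\{\Phi z:z\in\mathcal K,\ z=z_I,\ \|\Phi z\|_F\le1\},
\]
and let $Z_I$ be the supremum of $\|y\|_{T_I}$ over the $k$-sparse $y$ in the
unit ball that are supported in $I^c$. Fix $I$ and condition on
$(u_i)_{i\in I}$. This fixes $T_I$ and leaves the $g_j$, $j\notin I$,
independent and standard Gaussian. Let $y$ be a unit vector supported in $I^c$.
For $i\in I$, the variable $\zeta_i=\langle X_i,Wy\rangle$ is a centered
Gaussian quadratic form whose matrix has Frobenius norm at most $1$. By the
Hanson-Wright inequality it is sub-exponential with an absolute constant. So
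$\EE\zeta_i^2\mathbf 1_{\{|\zeta_i|>\tau\}}\le s/N$ for $\tau=C'\log(eN/s)$
with $C'$ absolute, and
\[
\EE\|y\|_{T_I}\le\tau\sqrt s
+\EE\Big(\sum_{i\in I}\zeta_i^2\mathbf 1_{\{|\zeta_i|>\tau\}}\Big)^{1/2}
\le(\tau+1)\sqrt s\le\gamma n.
\]
The last step holds for small $\eta$, because $\sqrt s\le\eta n/L$ and
$\log(eN/s)\le(3+\log(2/\eta^2))L$. Replacing the $g_j$, $j\in I$, by fresh
independent copies does not change $Z_I$ and extends this bound to all unit
$y$. So Theorem~\ref{thm:dev} gives
$\PP(Z_I>2C_0\gamma n)\le5e^{-\gamma^2n}$. By Markov's inequality, except with
probability $5\gamma^{-2}e^{-\gamma^2n}$, the bound $Z_I\le2C_0\gamma n$ holds
for all but a fraction $\gamma^2$ of the sets $I$. For the remaining sets,
\eqref{eq:W} gives $Z_I\le3C_0n$. Thus, for uniformly random $I$,
\begin{equation}\label{eq:Z}
(\EE_IZ_I^2)^{1/2}\le4C_0\gamma n.
\end{equation}

Assume \eqref{eq:diag}--\eqref{eq:Z} and the conclusion of
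Theorem~\ref{thm:tail} with $\beta'=\beta$. Suppose that some $x\in\mathcal K$
has $\|x\|_2=1$ and $\|\Phi x\|_F\le\eta$. If $k=4s$, then
$\sigma_k(x)^2\le\|x\|_1^2/k\le1/4$. If $k=n$, then Theorem~\ref{thm:tail}
gives $\sigma_k(x)\le1/2$ for small $\eta$. In both cases the restriction $y$
of $x$ to its $k$ largest entries has $\|y\|_2^2\ge3/4$. For $i\ne j$, the
event $\{i\in I,\,j\notin I\}$ has probability $1/4$. Therefore
\begin{equation}\label{eq:dec}
\frac38\theta^2n\le\sum_jy_j^2\,g_j^\T X_jg_j
=\langle\Phi x,Wy\rangle-4\,\EE_I\langle\Phi x_I,Wy_{I^c}\rangle.
\end{equation}
Put $m_I=\max(1,\|\Phi x_I\|_F)$. Then $\Phi x_I/m_I\in T_I$, so
$|\langle\Phi x_I,Wy_{I^c}\rangle|\le m_IZ_I$. Moreover
\[
\EE_I\|\Phi x_I\|_F^2=\frac14\|\Phi x\|_F^2+\frac14\sum_ix_i^2\|X_i\|_F^2\le1,
\]
so $\EE_Im_I^2\le2$. By \eqref{eq:W}, \eqref{eq:Z} and the Cauchy-Schwarz
inequality, the right side of \eqref{eq:dec} is at most
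\[
3C_0\eta n+16\sqrt2\,C_0\gamma n\le26C_0\gamma n<\frac38\theta^2n.
\]
This is a contradiction. By homogeneity, every $x\in\RR^N$ satisfies
$\|x\|_2\le\max(\|\Phi x\|_F/\eta,\ \|x\|_1/\sqrt s)$, which gives
\eqref{eq:re}. The last assertion follows from the Cauchy-Schwarz inequality
on the support of $x$.
\end{proof}

\subsection{Columns of Lower Entropy}
The ambient dimension in Theorems \ref{thm:nsp} and \ref{thm:re} can be
replaced by the small ball exponent of the columns.

\begin{corollary}
Let $2\le\ell\le n$ be an integer. Let $u_1,\dots,u_N$ be independent, with
$\|u_i\|_2\le1$ and $\sup_v\PP(\|u_i-v\|_2\le\eps)\le e^{-\eps\ell}$, and
define $\Phi$ by \eqref{eq:phi}. Then the conclusions of Theorems
\ref{thm:nsp} and \ref{thm:re} hold for $\Phi$ with $n$ replaced by $\ell$ in
the range of $N$, in $L$, in the inequalities and in the probability.
\end{corollary}
\begin{proof}
Let $O$ consist of $\ell$ rows of an independent Haar orthogonal matrix, and
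put $\Pi=\frac12\sqrt{n/\ell}\,O$. With $u_i'$ an independent copy of $u_i$,
let
\[
p_i(\Pi)=\PP(\|\Pi u_i\|_2>1\mid\Pi)+\PP(\|\Pi(u_i-u_i')\|_2\le\eps/4\mid\Pi).
\]
The Johnson-Lindenstrauss inequality gives $\EE p_i\le e^{-2c_3\ell}$ for some
$c_3=c_3(\eps)>0$ and large $\ell$. Call $\Pi$ admissible if
$\max_ip_i\le e^{-c_3\ell}$. For $N\le e^{c\ell}$ with $c$ small, this has
probability at least $3/4$. Fix an admissible $\Pi$. Each $\Pi u_i$ lies in a
given ball of radius $\eps/8$ with probability at most $e^{-c_3\ell/2}$.
Condition on the event that all $\|\Pi u_i\|_2\le1$, which fails with
probability at most $Ne^{-c_3\ell}$. The vectors $\sqrt\ell\,\Pi u_i$ are then
independent and $\eps'$-spread in $\RR^\ell$, with $\eps'=\eps'(\eps)$. So both
theorems apply to their centered KR product $\Phi'$.

Since $\Pi\Pi^\T$ is a multiple of $I_\ell$, the matrix $\Phi'x$ is the
traceless part of $\Pi(\Phi x)\Pi^\T$. The orthogonal group acts irreducibly on
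$\HH$, so
\[
\EE_\Pi\|\Phi'x\|_F^2
\le\frac{n^2}{16\ell^2}\cdot\frac{\ell(\ell+1)}{2\dim\HH}\,\|\Phi x\|_F^2
\le\frac18\|\Phi x\|_F^2.
\]
Suppose that, for given $u_1,\dots,u_N$, some $x$ violates one of the claimed
inequalities for $\Phi$. With probability at least $5/8$, the map $\Pi$ is
admissible and $\|\Phi'x\|_F\le\|\Phi x\|_F$, so that $x$ violates it for
$\Phi'$ too. Hence the failure probability for $\Phi$ is at most $8/5$ times
the bound obtained for $\Phi'$.
\end{proof}

\subsection{Normalized iid Columns $a_i$}
We finish with the converse statements. They identify the hypothesis behind
each half of the RIP.

\begin{theorem}\label{thm:char}
For each $n$ let the columns be iid with law $P_n$ on the sphere of radius
$\sqrt n$. Each statement below is understood to hold for all large $n$, with
some positive constants independent of $n$. The following are equivalent.
\begin{enumerate}
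\item[(a)] $P_n$ is $\eps$-spread.
\item[(b)] $\|X_1-X_2\|_F\ge c$ with probability at least $1-e^{-cn}$.
\item[(c)] For each $n^2\le N\le e^{cn}$, with probability at least
$1-e^{-cn}$, all $cn^2/L^2$-sparse $x$ satisfy $\|\Phi x\|_F\ge c\|x\|_2$.
\item[(d)] For each $n^2\le N\le e^{cn}$, with probability at least
$1-e^{-cn}$, all $x$ satisfy \eqref{eq:nsp} with $\rho=1/3$.
\end{enumerate}
The following two statements are also equivalent to each other.
\begin{enumerate}
\item[(e)] $\|\langle a_1a_1^\T-I_n,Y\rangle\|_{\psi_1}\le C$ for all $Y$ with
$\|Y\|_F\le1$.
\item[(f)] For each $n^2\le N\le e^{cn}$, with probability at least $1/2$, all
$cn^2/L^2$-sparse $x$ satisfy $\|\Phi x\|_F\le C\|x\|_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $c\le1$. By Theorems \ref{thm:re} and \ref{thm:nsp}, (a) implies
(c) and (d). Each of these implies (b), by taking $N=n^2$, $s=2$ and
$x=e_1-e_2$. Assume (b) and put $\eps=c/5$. Suppose that $u_1$ lies in some
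ball of radius $\eps$ with probability $p$. With probability $p^2$ both $u_1$
and $u_2$ lie in it, and then $\|X_1-X_2\|_F\le2\|u_1-u_2\|_2\le4\eps<c$. So
$p\le e^{-cn/2}$, which gives (a).

That (e) implies (f) is \cite[Corollary 1]{FJ}, which rests on \cite{ALPT}.
Assume (f). Let $\|Y\|_F\le1$ and $1\le p\le cn/2$, and suppose that
$\PP(|\langle nX_1,Y\rangle|\ge t)\ge e^{-p}$. Take $N=\lceil4n^2e^p\rceil$.
Then $N\le e^{cn}$ and $L\le4p$, and $s=\lfloor cn^2/L^2\rfloor$ lies in
$[1,n^2]$. With probability greater than $1/2$, at least $n^2$ columns satisfy
$|\langle nX_i,Y\rangle|\ge t$. This event intersects the event in (f). Putting
matching signs on $s$ such columns gives $st/n\le C\sqrt s$, so $t\le C'p$ with
$C'=C'(c,C)$. Hence $\PP(|\langle nX_1,Y\rangle|\ge2C'p)\le e^{-p}$ for
$1\le p\le cn/2$. Since $|\langle nX_1,Y\rangle|\le n$, the bound extends to
all $p\ge1$ after enlarging $C'$. This is (e).
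\end{proof}

\begin{remark}
Neither sparsity order can be improved. Any matrix with $n^2$ rows for which
$\ell_1$-minimization recovers all $s$-sparse vectors has $s\lesssim n^2/L$
\cite[Ch.~10]{FR}. So Theorem~\ref{thm:nsp} is optimal for every distribution.

For Theorem~\ref{thm:re}, take uniform spherical columns and let $L$ lie
between a large absolute constant and $n$. Put $t_j=\langle u_1,u_j\rangle$ for
$j\ge2$. Writing $u_j$ as a normalized Gaussian vector gives
$\PP(nt_j^2\ge L/5)\ge e^{-L/2}$. So for any $s\le n^2$ there is, with high
probability, a set $J$ of $s$ indices with $nt_j^2\ge L/5$. Given $u_1$ and the
$t_j$, the $X_j$ are independent with means $b_jX_1$, where
$b_j=(nt_j^2-1)/(n-1)\ge L/(10n)$ for $j\in J$. The $(s+1)$-sparse vector
$x=e_1-\mathbf 1_J/\sum_{j\in J}b_j$ has $\|x\|_2\ge1$, while the conditional
expectation of $\|\Phi x\|_F^2$ is at most $100n^2/(sL^2)$. Thus the lower RIP
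breaks down for $s\gg n^2/L^2$, although the null space property persists up to
order $n^2/L$.
\end{remark}

\end{document}
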